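# On network-wide inter-event times in event-based control with connected neuronal units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inter-event time guarantees for integrate-and-fire controllers apply to each unit separately. We ask how many units are needed to keep all events of the network apart, when ties are resolved one unit at a time. We consider the connected controller of Eilers, Stapmanns, Dias and Pfister with a common leakage constant, for which $K+1$ units suffice to practically stabilise a $K$-dimensional plant. We give an exact geometric criterion for a positive network-wide inter-event time under bounded inputs, and we construct a controller with $K(K+3)/2$ units that satisfies it. At least $3K-1$ units are necessary, and the construction is optimal for $K\le3$. If the impulses come in opposite pairs, the minimal number of units is $\exp(K^{1/2+o(1)})$. The lower bound uses a recent topological inequality of Frick et al. and holds for mirrored pairs of linearly driven units with any reset matrix. Hence, for this property, the usual antagonistic design is superpolynomially larger than an asymmetric one.

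## I. Introduction

Event-based controllers act only when a triggering condition is met, and an implementation needs a positive time between consecutive actions [2]. In neuromorphic controllers, the events come from many neuronal units. If these share an actuator or a communication channel, the relevant time is the one between any two events of the network.

Eilers et al. [1] prove practical stability for controllers built from leaky integrate-and-fire units. They also bound the inter-event times, and point out that their bound applies only to each unit individually. The emulation approach of [3] likewise excludes accumulation of events unit by unit, and [4] extends the stability theory for unconnected units. Without connections, nothing prevents two units from reaching their thresholds together.

Connections can prevent it, since an event may inhibit the units that were about to fire. Section III-C of [1] introduces such a controller, adapted from [5] and related to spike coding networks [6]. It is well known that the state of these networks moves in a polytope with one constraint per unit [7], [8]. To our knowledge, the number of units needed to separate all events has not been studied.

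We study this number for the connected controller of [1] with a common leakage constant. The results for a $K$-dimensional plant are as follows.

| Requirement | Units necessary | Units sufficient |
|---|---|---|
| Impulses steer in all directions [1] | $K+1$ | $K+1$ |
| Events are also separated | $3K-1$ | $K(K+3)/2$ |
| Events are separated, impulses come in opposite pairs | $K(K+1)$ and $e^{\Omega(\sqrt K)}$ | $e^{O(\sqrt{K\log K})}$ |

Separation forces any two units that can reach threshold together to inhibit each other. For opposite pairs, as used in all simulations of [1], this is essentially the condition under which a symmetric triangulation of the sphere descends to real projective space. The last row therefore draws on the work on such triangulations [9]–[12]. Our main construction shows that this obstruction disappears once the symmetry is given up.

Section II defines the networks. Section III contains the criterion (III-A), the bounds for general impulses (III-B) and for pairs (III-C), and a bound on the length of the inter-event time (III-D). Section IV gives planar examples, and Section V lists what remains open.

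## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_K$ for the standard basis, $1_I=\sum_{j\in I}e_j$, and $[x]_+=\max(x,0)$. Vector inequalities are componentwise, and logarithms are natural. A family of vectors *positively spans* $\mathbb R^K$ if every vector is a non-negative combination of its members. We use the Borsuk–Ulam theorem: every continuous odd map $S^{K-1}\to\mathbb R^{K-1}$ has a zero.

### B. Control loop and neuronal dynamics

The plant is $\dot x=f(x)+Bs$, where $x\in\mathbb R^K$, the vector $s$ contains $N$ spike trains, and the column $B_i$ is the impulse of unit $i$. A *linear network* has the dynamics

$$\dot z=-\Lambda z+Fu-Ws,\qquad z(0)=0,\tag{1}$$

with thresholds $\theta_i>0$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$, $\lambda_i\ge0$. We assume that the rows of $F\in\mathbb R^{N\times K}$ positively span $\mathbb R^K$. An event of unit $i$ lowers $z_j$ by $W_{ji}$. In closed loop, $u=k(x)$ is the analogue control law to be emulated.

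The system flows while $z_i<\theta_i$ for all $i$. Otherwise, any one unit with $z_i\ge\theta_i$ fires, and the test is repeated at the same instant. We denote the event times of the whole network by $t_1\le t_2\le\cdots$.

**Definition 1 (Separated network).** A network is *separated* if for every $C>0$ there is $\tau>0$ such that all solutions with $\|u(t)\|\le C$ for all $t$ satisfy $t_{m+1}-t_m\ge\tau$ for all $m$.

The connected controller of [1] with a common leakage constant is the case

$$F=B^\top,\qquad W=B^\top B,\qquad\theta_i=\|B_i\|^2,\qquad\Lambda=\lambda I,$$

where the columns of $B$ are nonzero and positively span $\mathbb R^K$. We call it the *projection network* of $B$. Here $z=B^\top v$, where

$$\dot v=-\lambda v+u-Bs,\qquad v(0)=0.\tag{2}$$

Let $a_i=B_i/\|B_i\|^2$, so that $B_i=a_i/\|a_i\|^2$. The thresholds define a polytope and its faces,

$$P=\{v: a_i^\top v\le1\text{ for all }i\},\qquad P_i=\{v\in P:a_i^\top v=1\}.$$

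**Definition 2 (Paired network).** A linear network is *paired* if its units form pairs $\{i,\bar i\}$ with equal thresholds, equal leakage constants, opposite rows of $F$ and opposite rows of $W$.

In a paired network, $z_{\bar i}=-z_i$. The projection network of any $B=[B',-B']$ is paired.

## III. Theoretical results

### A. A criterion for separation

Consider the linear closed loop $f(x)=Ax$, $k(x)=-Gx$. Until the first event, $z(t)=M(t)x(0)$ with

$$M(t)=-\int_0^te^{-\Lambda(t-r)}FGe^{Ar}\,\mathrm dr.$$

The following lemma, proved in the Appendix, lets us place the first event by choosing the initial state.

**Lemma 3 (First event).** *Let $G$ be invertible. For all sufficiently small $t_0>0$, the set $X=\{x:M(t_0)x\le\theta\}$ is bounded, and solutions with $x(0)\in X$ have no event before $t_0$.*

**Theorem 4 (Criterion).** *Fix any $A$ and any invertible $G$. For a projection network, the following are equivalent.*

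1. *The network is separated.*
2. *No solution of the linear closed loop has two events at the same time.*
3. *Every event returns $v$ to the interior of $P$:*

$$P_i-B_i\subset\operatorname{int}P\qquad\text{for all }i.\tag{3}$$

*Proof.* Assume (3). Then $v$ never leaves $P$, and 2) holds. By compactness, the sets $P_i-B_i$ have distance at least $d>0$ from $\partial P$. Between events, $\|\dot v\|\le C+\lambda\rho$ with $\rho=\max_{v\in P}\|v\|$. Hence 1) holds with

$$\tau=d/(C+\lambda\rho).\tag{4}$$

Conversely, let $v^*\in P_i$ with $v^*-B_i\notin\operatorname{int}P$, and take $t_0$ from Lemma 3. Before any event, $v(t_0)=Hx(0)$ for a square matrix $H$. Since $X=\{x:Hx\in P\}$ is bounded, $H$ is invertible. From $x(0)=H^{-1}v^*$, the network reaches $v^*$ at time $t_0$ without an earlier event. Unit $i$ may then fire, and a second event follows at the same instant. The input is bounded on $[0,t_0]$, so 1) and 2) both fail. ∎

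**Corollary 5 (Stability with separated events).** *Let (3) hold and let $A-G$ be Hurwitz. Then the linear closed loop is globally practically exponentially stable. For every $R>0$, all solutions with $\|x(0)\|\le R$ share a positive lower bound on $t_{m+1}-t_m$.*

*Proof.* As in [1], the variable $x_c=x+v$ is continuous and satisfies $\dot x_c=(A-G)x_c-(A-G+\lambda I)v$. Since $v\in P$, we obtain $\|x(t)\|\le D\|x(0)\|e^{-\alpha t}+D'$ for constants $D,D',\alpha>0$. Thus $u=-Gx$ is bounded, and (4) applies. ∎

**Remark 6 (Ties).** If all units at threshold fired at once, coincident events would be unavoidable for $K\ge2$, because facets of $P$ meet. This is why ties are resolved one at a time, as in [6]. The lower bounds for projection networks do not depend on how this is done. Indeed, keep one unit per facet of $P$, and suppose that this reduced network violates (3) at $v^*\in P_i$, with $a_j^\top(v^*-B_i)\ge1$. At nearby points in the relative interior of $P_i$, only unit $i$ and its copies are at threshold. Steering $v$ to such points and then along $B_j$ produces arbitrarily short gaps under every tie-breaking rule.

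### B. General impulses

We call an ordered pair $(i,j)$ *safe* if $a_j^\top(v-B_i)<1$ for all $v\in P_i$. Condition (3) says that all pairs are safe.

**Lemma 7 (Safe pairs).** *Let the nonzero vectors $a_1,\dots,a_N$ positively span $\mathbb R^K$.*

1. *If $a_i^\top a_j>0$, then $(i,j)$ is safe. If $P_i\cap P_j\neq\emptyset$, the converse holds.*
2. *All sufficiently close families positively span $\mathbb R^K$, have uniformly bounded polytopes, and keep every safe pair safe.*

*Proof.* Part 1) follows from $a_j^\top(v-B_i)=a_j^\top v-a_i^\top a_j/\|a_i\|^2$.

For 2), positive spanning means that $\max_ia_i^\top v\ge c\|v\|$ for some $c>0$ and all $v$. This persists with $c/2$ under small perturbations. Suppose that $(i,j)$ is unsafe along a sequence of families converging to $(a_i)$. The violating points are bounded, and any of their accumulation points shows that $(i,j)$ is unsafe in the limit. ∎

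Both of our constructions start from a slightly truncated cube. For $0\le m\le K$, let

$$h(m)=m-\gamma m^2,\qquad\gamma=1/(2K^2).$$

Then $m-\tfrac12\le h(m)\le m$, and $h(m+l)<h(m)+h(l)$ for $m,l\ge1$.

**Theorem 8 (Quadratically many units suffice).** *For every $K\ge1$, there is a matrix $B$ with $N=K(K+3)/2$ columns whose projection network is separated for every $\lambda\ge0$.*

*Proof.* We use one unit for each interval $I=(p,q]=\{p+1,\dots,q\}$ with $0\le p<q\le K$, and one unit for each coordinate $j$. These are $K(K+1)/2+K=N$ units.

*Step 1: A base family.* Let $a_I=1_I/h(|I|)$ and $a_j=-e_j$. These vectors positively span $\mathbb R^K$. Writing $v(I)=\sum_{j\in I}v_j$, the polytope is given by $v(I)\le h(|I|)$ and $v_j\ge-1$. In particular, all coordinates on $P$ are at most $1$. The following pairs are safe in both orders.

- *Intersecting intervals, and any unit with itself.* The inner product is positive.
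- *Disjoint intervals $I,J$ whose union is an interval.* An event of $I$ does not change $v(J)$. On $P_I$, we have $v(J)\le h(|I|+|J|)-h(|I|)<h(|J|)$.
- *An interval $I$ and a coordinate $j\in I$.* Let $m=|I|$. On $P_I$, we have $v_j\ge h(m)-(m-1)>0$. An event of $I$ lowers $v_j$ by $h(m)/m\le1$, which leaves $v_j>-1$. Conversely, an event of $j$ sets $v_j=0$, which leaves $v(I)\le m-1<h(m)$.

Four types of pairs remain:

- (a) two distinct coordinates;
- (b) an interval $(p,q]$ and a coordinate $j\le p$;
- (c) an interval $(p,q]$ and a coordinate $j>q$;
- (d) intervals $(p,q]$ and $(p',q']$ with $p'>q$.

By Lemma 7, it suffices to find arbitrarily small perturbations of the family that give all these pairs positive inner products.

*Step 2: Tilting the vectors.* Let $0<\varepsilon<1$, $\eta=\varepsilon/2$ and $e_0=0$, and set

$$\tilde a_{(p,q]}=\frac{1_{(p,q]}-\varepsilon e_p}{h(q-p)},\qquad\tilde a_j=-\sum_{l=j}^K\eta^{\,l-j}e_l.$$

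Pairs of type (a) now have positive inner products. So do pairs of type (b), since $\eta/(1-\eta)<\varepsilon$ gives

$$h(q-p)\,\tilde a_j^\top\tilde a_{(p,q]}=\eta^{\,p-j}\Big(\varepsilon-\sum_{l=1}^{q-p}\eta^l\Big)>0.$$

Every pair of type (c) or (d) consists of vectors $b,b'$ of the following form. The last nonzero entry of $b$ is $b_q>0$, and the first nonzero entry of $b'$ is $b'_r<0$, where $r>q$. Here $r=j$ for type (c), and $r=p'$ for type (d).

*Step 3: Changing the metric.* Let $\Gamma_\kappa$ be the symmetric matrix with unit diagonal and with entries $-\kappa^{|l-l'|}$ for $l\ne l'$. As $\kappa\downarrow0$, it tends to the identity. For $b,b'$ as above,

$$b^\top\Gamma_\kappa b'=-b_qb'_r\,\kappa^{r-q}+O(\kappa^{r-q+1}),$$

which is positive for small $\kappa$. Replace each $\tilde a$ by $\Gamma_\kappa^{1/2}\tilde a$. For fixed $\varepsilon$ and sufficiently small $\kappa$, all pairs of types (a)–(d) have positive inner products.

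Choosing first $\varepsilon$ and then $\kappa$ small, we obtain a family arbitrarily close to the base family. All its pairs are safe, and Theorem 4 applies. ∎

Indexing facets by intervals is familiar from realisations of the associahedron [13], which has the same number of facets. The direction of the tilts matters: each interval leans on its left neighbour, and each coordinate leans to the right. The resulting polytope is not centrally symmetric for $K\ge2$.

**Theorem 9 (Lower bound for general impulses).** *A separated projection network has $N\ge3K-1$. If $K=3$, then $N\ge9$.*

*Proof.* Let $y\neq0$, and let $T$ be the set of units at threshold at a vertex of $P$ that maximises $y^\top v$. Then $|T|\ge K$, and linear programming duality gives

$$y=\sum_{i\in T}c_iB_i,\qquad c_i\ge0.\tag{5}$$

By Lemma 7, the columns indexed by $T$ have pairwise positive inner products. Hence $B_j^\top y>0$ for all $j\in T$. Every open half-space bounded by a hyperplane through the origin therefore contains at least $K$ columns. A hyperplane containing $K-1$ columns gives $N\ge2K+(K-1)$.

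For $K=3$, keep one unit per facet, which preserves (3). Taking $y=-B_i$ shows that each facet misses at least three others, so it meets at most $N-4$ others. A triangulation of the boundary of the polar polytope without new vertices has $3N-6$ edges, and each edge joins two facets of $P$ that meet. Thus $2(3N-6)\le N(N-4)$, which excludes $N=8$. ∎

The minimal numbers of units for $K=1,2,3$ are therefore $2$, $5$ and $9$.

### C. Antagonistic pairs

We use the following result, stated here for square matrices.

**Theorem 10 (Frick et al. [12, Theorem 6]).** *Let $C_0=24e^2$ and $\Sigma\in[-1,1]^{n\times n}$. If the set $R(\Sigma)=\{w\in\mathbb R^n:\|w\|_1=\|\Sigma w\|_\infty=1\}$ is non-empty, it admits a continuous odd map to a sphere of dimension at most $C_0\log^2(2n)$.*

The next theorem puts no restriction on the impulses, and none on the connections beyond the pairing.

**Theorem 11 (Lower bound for pairs).** *Consider a paired linear network. Suppose that it is separated, or merely that for some $A$ and some invertible $G$, no closed-loop solution has $t_1=t_2$. Then*

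$$N\ge\max\Big\{K(K+1),\ \exp\sqrt{(K-1)/C_0}\Big\}.$$

*Proof.* The first assumption implies the second, because the input is bounded until the first event. Let $N=2n$, where the units $1,\dots,n$ represent the pairs. Take $t_0$ and $X$ from Lemma 3, and set $\zeta_i(x)=(M(t_0)x)_i/\theta_i$. Then $\zeta_{\bar i}=-\zeta_i$. Thus $X$ is a centrally symmetric polytope, and radial projection identifies $\partial X$ with $S^{K-1}$.

Suppose that $\zeta_i(x)=\zeta_j(x)=1$ for some $x\in X$. From this initial state, unit $i$ may fire at time $t_0$, leaving $z_j=\theta_j-W_{ji}$. By assumption, $W_{ji}>0$. Compactness therefore gives $\varepsilon\in(0,1)$ such that, for all $x\in X$ and all units $i,j$,

$$\min\{\zeta_i(x),\zeta_j(x)\}>1-\varepsilon\quad\Longrightarrow\quad W_{ji}>0.$$

Define $w\colon\partial X\to\mathbb R^n$ by

$$w_j(x)=[\zeta_j(x)-1+\varepsilon]_+-[-\zeta_j(x)-1+\varepsilon]_+.$$

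This map is continuous, odd and nowhere zero. We claim that

$$\operatorname{sign}\big(w_i(x)w_j(x)\big)=\operatorname{sign}W_{ji}\qquad\text{whenever }w_i(x)w_j(x)\ne0.\tag{6}$$

Replacing $x$ by $-x$ if necessary, assume $w_i(x)>0$. If $w_j(x)>0$, then $W_{ji}>0$. If $w_j(x)<0$, then $-W_{ji}=W_{\bar ji}>0$. This proves (6).

*The exponential bound.* Let $\Sigma_{ij}=\operatorname{sign}W_{ji}$ for $i,j\le n$, and let $\hat w=w/\|w\|_1$. By (6), $(\Sigma\hat w)_i=\operatorname{sign}w_i$ whenever $w_i\neq0$. Hence $\hat w$ maps $\partial X$ into $R(\Sigma)$. Theorem 10 and the Borsuk–Ulam theorem give $K-1\le C_0\log^2N$.

*The quadratic bound.* We adapt the counting argument of Arnoux and Marin [9]. We construct points $x_0,\dots,x_{K-1}\in\partial X$ such that the supports $J_r$ of $w(x_r)$ are disjoint and $|J_r|\ge K-r$.

Suppose that $x_0,\dots,x_{r-1}$ are given, and let $g_l(x)=w(x_l)^\top w(x)$ for $l<r$. By (6), all nonzero terms of this inner product have the same sign. Thus $g_l(x)=0$ only if $w(x)$ vanishes on $J_l$.

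Choose a linear map $L\colon\mathbb R^n\to\mathbb R^{K-1-r}$ whose kernel contains no nonzero vector with fewer than $K-r$ nonzero entries, for example a Vandermonde matrix. The odd map $(g_0,\dots,g_{r-1},Lw)$ has a zero $x_r$, and this point has the required properties. It follows that $n\ge K+(K-1)+\dots+1$. ∎

The exponent $1/2$ is attained within the class of projection networks.

**Theorem 12 (Upper bound for pairs).** *For every $K\ge2$, there is a matrix $B=[B',-B']$ with $\exp(O(\sqrt{K\log K}))$ columns whose projection network is separated for every $\lambda\ge0$.*

The proof is in the Appendix. The coordinates are divided into blocks, and each unit acts on a subset of one block and, weakly, on one coordinate of every block.

**Remark 13 (Comparison to existing results).** The block pattern in Theorem 12 is due to Adiprasito, Avvakumov and Karasev [10], and the order $\sqrt{K\log K}$ appears in [11]. Those works constrain which faces meet. Condition (3) also constrains where each face is sent by an event, and this is what we verify. The topological content of Theorem 11 comes from [9] and [12], and our contribution there is the reduction (6). Theorem 8 has no counterpart in these works. By Lemma 7, it also yields a polytope with $K(K+3)/2$ facets in which any two facets that meet have normals at an acute angle. By [12], a centrally symmetric polytope with this property needs superpolynomially many facets.

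### D. Length of the inter-event time

The perturbation arguments above give a positive $\tau$, but not a large one. The following result shows that a dimension-free value requires exponentially many units, with or without pairs.

**Theorem 14 (Dimension-free inter-event times).** *Consider projection networks with $\lambda=0$, impulses $\|B_i\|\le1$ and inputs $\|u(t)\|\le1$. If all inter-event times are at least $\tau>0$, then $N\ge e^{\tau(K-1)/2}$. Conversely, $\tau=2/5$ can be achieved with $N\le5^K$.*

*Proof.* Let $n_i=B_i/\|B_i\|$, and suppose that $P_i\cap P_j\neq\emptyset$. Steer $v$ along a ray to a common point, let unit $i$ fire, and apply $u=n_j$. The next event occurs within time $n_j^\top B_i$. Hence $n_i^\top n_j\ge\tau$.

For $y\ne0$, let $\mu(y)=\max_in_i^\top y$, and write $y=\sum_{i\in T}c_in_i$ with $c_i\ge0$ as in (5). Then

$$\|y\|^2\le\mu(y)\sum_{i\in T}c_i,\qquad\mu(y)\ge\tau\sum_{i\in T}c_i,$$

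so that $\mu(y)\ge\sqrt\tau\,\|y\|$. For a standard Gaussian vector $y$, we have the standard estimates $\mathbb E\,\mu(y)\le\sqrt{2\log N}$ and $\mathbb E\|y\|\ge\sqrt{K-1}$. This proves the lower bound.

For the converse, let the columns form a maximal $\frac12$-separated subset of the unit sphere. There are at most $5^K$ of them, and every unit vector has inner product at least $7/8$ with one of them. Thus $P$ lies between the balls of radii $1$ and $8/7$. For $v\in P_i$, we get $\|v-B_i\|^2=\|v\|^2-1\le15/49$. Hence $d\ge1-\sqrt{15}/7>2/5$ in (4). ∎

## IV. Examples

Let $K=2$, $\lambda=0$ and $\|u\|\le1$, and take $N\in\{3,4,5,6\}$ equally spaced unit impulses. Then $P$ is a regular polygon. An event moves its edge to a parallel segment through the origin with half-length $\tan(\pi/N)$. On this segment, the smallest value of $\theta_j-z_j$ is

$$1-\tan(\pi/N)\sin(2\pi/N)=\cos(2\pi/N).$$

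For $N=3$, the smallest controller allowed in [1], an event near a corner pushes a second unit above threshold. For $N=4$, the Cartesian impulses, an event leaves the neighbouring units unchanged, and the gaps can be arbitrarily short. The pentagon is separated with $\tau=\cos72^\circ\approx0.31$, and it is minimal by Theorem 9. The hexagon gives $\tau=1/2$, and it is minimal among paired networks by Theorem 11.

Since $K(K+3)/2<K(K+1)$, the construction of Theorem 8 is smaller than every separated paired network for all $K\ge2$. For $K=10$, it has $65$ units, whereas pairs need at least $110$. Owing to the size of $C_0$, the exponential term in Theorem 11 dominates only from about $K=10^5$ onwards.

## V. Conclusion

We have characterised when the connected controller of [1] with a common leakage constant has a network-wide minimum inter-event time. This guarantee is compatible with practical stability and can be obtained with quadratically many units. With antagonistic pairs, the minimal number is $\exp(K^{1/2+o(1)})$.

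Several questions remain open. For general impulses and $K\ge4$, we have not closed the gap between $3K-1$ and $K(K+3)/2$. For pairs, a factor $\sqrt{\log K}$ remains in the exponent. We also do not know the best inter-event time achievable with polynomially many units, beyond the bound $O(\log K/K)$ in the setting of Theorem 14. Finally, our lower bounds do not cover rectified input functions or unpaired networks with other reset matrices, such as those with additional global inhibition.

## Appendix

**Proof of Lemma 3.** The rows of $FG$ positively span $\mathbb R^K$, and $M(t_0)/t_0\to-FG$ as $t_0\downarrow0$. Hence there is $c>0$ such that, for all small $t_0$ and all $x$,

$$\max_i\,(M(t_0)x)_i/\theta_i\ge c\,t_0\|x\|.$$

Thus $\|x\|\le1/(ct_0)$ on $X$. Let $L>0$ bound $\|\ddot M\|$ on $[0,1]$, and let $x\in X$ and $t<t_0\le1$. Since $M(0)=0$, the error bound for linear interpolation gives

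$$(M(t)x)_i\le\frac t{t_0}\theta_i+\frac L2\|x\|\,t(t_0-t)\le\theta_i-\Big(1-\frac t{t_0}\Big)\Big(\theta_i-\frac{Lt_0}{2c}\Big).$$

The right-hand side is less than $\theta_i$ if $t_0<2c\min_i\theta_i/L$. ∎

**Proof of Theorem 12.** Divide the coordinates into $\ell=\lceil K/r\rceil$ non-empty blocks of size at most $r=\lceil\sqrt{K\log K}\rceil$. Let $\sigma$ range over the nonzero vectors with entries in $\{0,\pm1\}$ that are supported in a single block. If $\sigma$ has $m$ nonzero entries, set

$$a_\sigma=\sigma/h(m),\qquad B_\sigma=a_\sigma/\|a_\sigma\|^2=(1-\gamma m)\sigma.$$

Let $\xi$ range over the vectors that have exactly one nonzero entry in each block, equal to $\pm1$. The units are given by

$$a_{\sigma,\xi}=a_\sigma+\varepsilon\xi.$$

This family is closed under negation and has at most $\ell\,3^r(2r)^\ell=\exp(O(\sqrt{K\log K}))$ members. Its polytope is $\{\phi+\varepsilon\psi\le1\}$, where

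$$\phi(v)=\max_\sigma a_\sigma^\top v,\qquad\psi(v)=\max_\xi\xi^\top v=\sum_{\text{blocks }D}\ \max_{j\in D}|v_j|.$$

We show that all pairs are safe for small $\varepsilon>0$.

*Step 1: The faces for $\varepsilon=0$.* Let $a_\sigma^\top v=\phi(v)=1$, where $\sigma$ has support $S$ of size $m$ in the block $D$. Every $S'\subset D$ satisfies $\sum_{j\in S'}|v_j|\le h(|S'|)$. Applying this to $S\setminus\{j\}$, to $\{j\}$, and to $S\cup S'$ gives

$$1-\gamma(2m-1)\le\sigma_jv_j\le1-\gamma\qquad(j\in S),\tag{7}$$

$$\sum_{j\in S'}|v_j|\le h(m+|S'|)-h(m)\qquad(S'\subset D\setminus S).\tag{8}$$

In particular, $|v_j|\le1-\gamma(2m+1)$ for $j\in D\setminus S$. The entries of largest modulus in $D$ therefore lie in $S$ and have the signs of $\sigma$.

Let $v'=v-B_\sigma$. By (7), $|v'_j|\le\gamma(m-1)<\frac12\le|v_j|$ for $j\in S$. The other entries are unchanged, so

$$\psi(v-B_\sigma)\le\psi(v).\tag{9}$$

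*Step 2: Units in the same block.* Let $S'\subset D$ be non-empty. If $S'$ misses $S$, then (8) gives $\sum_{j\in S'}|v'_j|<h(|S'|)$. If $S'$ meets $S$, then $\sum_{j\in S'}|v'_j|<|S'|-\frac12\le h(|S'|)$. Hence pairs in the same block are safe for $\varepsilon=0$. By Lemma 7, they remain safe for small $\varepsilon$.

*Step 3: Units in different blocks.* Let $\sigma$ and $\sigma'$ lie in different blocks. Suppose that the pair $((\sigma,\xi),(\sigma',\xi'))$ is unsafe along a sequence $\varepsilon\downarrow0$, with violating points $v_\varepsilon$. Passing to a subsequence, we may assume $v_\varepsilon\to v$. Since unit $(\sigma,\xi)$ is at threshold,

$$a_\sigma^\top v_\varepsilon=\phi(v_\varepsilon),\qquad\xi^\top v_\varepsilon=\psi(v_\varepsilon),\qquad\phi(v_\varepsilon)+\varepsilon\psi(v_\varepsilon)=1.$$

Using $a_\sigma^\top a_{\sigma'}=0$, the violated inequality becomes

$$0\le\big[a_{\sigma'}^\top v_\varepsilon-\phi(v_\varepsilon)\big]+\varepsilon\Big[\xi'^\top(v_\varepsilon-B_\sigma)-\psi(v_\varepsilon)-\frac{a_{\sigma'}^\top\xi}{\|a_\sigma\|^2}\Big]+O(\varepsilon^2).$$

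The first bracket is non-positive. It must therefore tend to zero, and the limit of the second bracket must be non-negative. In the limit,

$$a_\sigma^\top v=a_{\sigma'}^\top v=\phi(v)=1,\qquad\xi^\top v=\psi(v).$$

Thus $\xi$ selects, with its sign, an entry of $v$ of largest modulus in the block of $\sigma'$. Step 1 applied to $\sigma'$ gives $a_{\sigma'}^\top\xi>0$. Moreover, $\xi'^\top(v-B_\sigma)\le\psi(v)$ by (9). The limit of the second bracket is therefore negative, a contradiction.

There are finitely many pairs, so all of them are safe for small $\varepsilon>0$. Theorem 4 completes the proof. ∎

## References

[1] L. Eilers, J. Stapmanns, C. Dias, and J.-P. Pfister, "On the stability of event-based control with neuronal dynamics," arXiv:2511.18015, 2025.

[2] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Transactions on Automatic Control*, vol. 59, no. 10, 2014.

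[3] E. Petri, K. J. A. Scheres, E. Steur, and W. P. M. H. Heemels, "Emulation-based neuromorphic control for the stabilization of LTI systems," arXiv:2511.11875, 2025.

[4] L. Eilers and J.-P. Pfister, "Stability analysis of nonlinear spiking control systems," arXiv:2612.27257, 2026.

[5] P. Agliati, A. Urbano, P. Lanillos, N. Ahmad, M. van Gerven, and S. Keemink, "Spiking neurons as predictive controllers of linear systems," arXiv:2507.16495, 2025.

[6] M. Boerlin, C. K. Machens, and S. Denève, "Predictive coding of dynamical variables in balanced spiking networks," *PLoS Computational Biology*, vol. 9, no. 11, 2013.

[7] N. Calaim, F. A. Dehmelt, P. J. Gonçalves, and C. K. Machens, "The geometry of robustness in spiking neural networks," *eLife*, vol. 11, 2022.

[8] C.-N. Chou, K.-M. Chung, and C.-J. Lu, "On the algorithmic power of spiking neural networks," arXiv:1803.10375, 2018.

[9] P. Arnoux and A. Marin, "The Kühnel triangulation of the complex projective plane from the view point of complex crystallography, II," *Mem. Fac. Sci. Kyushu Univ. Ser. A*, vol. 45, no. 2, pp. 167–244, 1991.

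[10] K. Adiprasito, S. Avvakumov, and R. Karasev, "A subexponential size triangulation of $\mathbb RP^n$," arXiv:2009.02703, 2020.

[11] P. Frankl, J. Pach, and D. Pálvölgyi, "Exchange properties of finite set-systems," arXiv:2103.14358, 2021.

[12] F. Frick, K. Hosseini, E. Myzelev, A. Narnapatti, and A. Vasileuski, "Superpolynomial lower bounds for vertex numbers of real projective space triangulations via a topological Figiel–Lindenstrauss–Milman theorem," arXiv:2609.10402, 2026.

[13] J.-L. Loday, "Realization of the Stasheff polytope," *Archiv der Mathematik*, vol. 83, pp. 267–278, 2004.
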